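# The Optimal Time-Lag Term in Risk Bounds for Symmetric Lévy Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk bound for samples from a Lévy process must pay for the gap between the sampling times and the time at which the risk is evaluated. For 1-Lipschitz losses, Zhang and Tao (2010) charge $\mathrm E\|Z_{t-s}\|$ for moving from time $s$ to time $t$. We determine how far this charge can be reduced.

Consider symmetric Lévy processes in Euclidean $\mathbb R^d$ with finite mean and no Gaussian component. Suppose that their fluctuation scale, which is comparable to $\mathrm E\|Z_u\|$, is at most $\rho(u)$, where $\rho(u)/u$ is nonincreasing and $\rho(u)/\sqrt u$ is nondecreasing. We prove that the largest change of risk between times $1-\delta$ and $1$ is, up to absolute constants,

$$\delta\sum_{j\ge0:\ 2^j\le\min\{\delta^{-2},\,d\log(ed)\}}2^{3j/4}\rho(2^{-j}).$$

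For each $\rho$ and $d$, one compound Poisson process and one loss attain this order at all lags. For $\rho(u)=u^{1/\alpha}$, a dimension-free bound linear in the lag holds exactly when $\alpha<4/3$. For variance at most one, the answer is $\min\{\sqrt\delta,(d\log(ed))^{1/4}\delta\}$. Without symmetry, the original charge is optimal even on the line.

## 1 Introduction

Classical risk bounds compare an empirical average with an expectation under the law that generated the samples. Blocking arguments extend them to stationary mixing sequences (Yu, 1994; Mohri and Rostamizadeh, 2008). When the law changes with time, a further term is needed to compare the sampling laws with the target law (Mohri and Muñoz Medina, 2012). This paper finds the optimal form of that term in the model of Zhang and Tao (2010).

**Definition 1.1** *A Lévy process $(Z_u)_{u\ge0}$ in $\mathbb R^d$ starts at $0$, is continuous in probability, and has independent stationary increments. It is symmetric if $Z_1$ and $-Z_1$ have the same law.*

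Write $P_u$ for the law of $Z_u$ and $\mathrm E_uf=\int f\,dP_u$. Let $\mathcal F$ be a class of losses that are $\beta$-Lipschitz for the Euclidean norm $\|\cdot\|$. Given deterministic sampling times $t_1,\dots,t_N$ and a target time $t$, the risk error and its systematic part are

$$\Phi=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{n=1}^Nf(Z_{t_n})-\mathrm E_tf\Big|,\qquad \Psi=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{n=1}^N\mathrm E_{t_n}f-\mathrm E_tf\Big|.$$

We call $\Psi$ the *drift*. It is a lower bound for $\mathrm E\Phi$, and it is the error that remains when arbitrarily many independent paths are observed. The sampling times enter Theorem 3.2 of Zhang and Tao through the term

$$\frac\beta N\sum_{n=1}^N\mathrm E\|Z_{|t-t_n|}\|,\tag{1}$$

obtained by coupling $Z_{t_n}$ and $Z_t$ along one path. This coupling bounds $\Psi$. It does not control the random part of $\Phi$, as the case $N=1$, $t_1=t$ shows. Our upper bounds likewise concern $\Psi$.

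The term (1) depends on the process only through the growth of $\mathrm E\|Z_u\|$. We ask for the best bound on $\Psi$ that uses this growth and the dimension. For general centered processes, (1) cannot be improved. For symmetric ones, we obtain a smaller bound and construct examples showing that it is optimal for every growth profile, every dimension and all sampling times in $[0,t]$.

The closest earlier results concern successive convolutions of a symmetric law $F$. Building on Arak (1980), Zaitsev (1988) and Götze and Zaitsev (2018) showed that $F^{*n}$ and $F^{*(n+2)}$ differ by at most $c(m)/n$ on polyhedra with $m$ faces, with an unspecified constant $c(m)$. Pisier (1982) proved that symmetric convolution semigroups are holomorphic on $L^p$ spaces, $1<p<\infty$, with values in a $K$-convex space. The principle that symmetry gives regularity in time is therefore known. Mariucci and Reiß (2018) and Autran (2026) study Wasserstein distances between Lévy laws through their characteristics. To our knowledge, the sharp time modulus for Lipschitz losses is new, as are the threshold $4/3$ and the factor $(d\log d)^{1/4}$.

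Three tools are borrowed. The majority vote in Lemma 4.2 adapts the reduction from indexing to gap Hamming distance of Jayram, Kumar and Sivakumar (2008). Lemma 4.4 is a random projection argument in the manner of Johnson and Lindenstrauss (1984). The selection of scales in Section 4.3 is the usual discretization of quasi-concave functions in interpolation theory (Brudnyi and Krugljak, 1991).

Section 2 collects facts about Lévy processes. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Lévy Processes

See Sato (1999) for background. Throughout, processes are centered, have finite mean and have no Gaussian component. Such a process is determined by its Lévy measure $\nu$, and it is symmetric exactly when $\nu$ is. A decomposition of $\nu$ into a sum of measures decomposes the process into independent summands. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

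For $\nu\ne0$ and $r>0$, put

$$\xi_\nu(r)=\int\min\Big\{\frac{\|y\|^2}{r^2},\frac{\|y\|}r\Big\}\,\nu(dy).$$

This function is continuous and decreases strictly from $\infty$ to $0$.

**Definition 2.1** *The fluctuation scale $\rho_\nu(u)$ is the solution $r$ of $\xi_\nu(r)=1/u$.*

Zhang and Tao denote this scale by $C_0(u)$. They evaluate (1) by the following result.

**Lemma 2.2 (Marcus and Rosiński, 2001)** *For all $u>0$,*

$$\tfrac14\rho_\nu(u)\le\mathrm E\|Z_u\|\le\tfrac{17}8\rho_\nu(u).$$

**Definition 2.3** *A function $\rho:(0,\infty)\to(0,\infty)$ is a profile if $\rho(u)/u$ is nonincreasing and $\rho(u)/\sqrt u$ is nondecreasing.*

Every fluctuation scale is a profile, because $r\xi_\nu(r)$ is nonincreasing and $r^2\xi_\nu(r)$ is nondecreasing. If $\rho$ is a profile and a process makes jumps of length $a=\rho(1/\lambda)$ at total rate $\lambda$, then

$$\rho_\nu(u)=a\min\{\lambda u,\sqrt{\lambda u}\}\le\rho(u)\qquad(u>0).\tag{2}$$

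Finally, let

$$W(s,t)=\sup\{|\mathrm E_sf-\mathrm E_tf|:\ f\text{ is 1-Lipschitz}\}$$

be the 1-Wasserstein distance between $P_s$ and $P_t$. Coupling along the path gives

$$W(s,t)\le\mathrm E\|Z_{t-s}\|\qquad(s\le t).\tag{3}$$

If $Z$ is a sum of independent processes, then $W(s,t)$ is at most the sum of their corresponding distances. This follows by changing the time of one summand at a time.

## 3 Main Results

Fix a profile $\rho$. Let $\mathcal S_d(\rho)$ consist of the processes in $\mathbb R^d$ that satisfy the following assumptions.

- **(B1)** $Z$ is a nonzero centered Lévy process with finite mean and no Gaussian component.
- **(B2)** $\rho_\nu(u)\le\rho(u)$ for all $u>0$.
- **(B3)** $Z$ is symmetric.

**Remark.** (i) Every process satisfying (B1) and (B3) belongs to $\mathcal S_d(\rho_\nu)$.

(ii) For $\rho(u)=\sigma\sqrt u$, (B2) says that $r^2\xi_\nu(r)\le\sigma^2$ for all $r$. Equivalently, $\int\|y\|^2\nu(dy)\le\sigma^2$, which is the variance condition (31) of Zhang and Tao.

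For $0\le s<t$, define

$$\delta=\frac{t-s}t,\qquad \Lambda=\min\{\delta^{-2},\,d\log(ed)\},\qquad \Omega(s,t)=\delta\sum_{j\ge0:\ 2^j\le\Lambda}2^{3j/4}\rho(2^{-j}t),\tag{4}$$

and put $\Omega(t,t)=0$.

### 3.1 Risk Bounds

We begin with processes of finite variance.

**Lemma 3.1** *Assume (B1) and (B3), and suppose that $\sigma^2=\int\|y\|^2\nu(dy)<\infty$. For $0<\delta\le1$,*

$$W(1-\delta,1)\le C\sigma\delta\,\Lambda^{1/4}.\tag{5}$$

*If also $\lambda=\nu(\mathbb R^d)<\infty$, then*

$$W(1-\delta,1)\le\tfrac43\,\sigma\delta\,\lambda^{1/4}.\tag{6}$$

Applying the lemma to jumps of different sizes gives the upper bound.

**Theorem 3.2** *For every $Z\in\mathcal S_d(\rho)$ and all $0\le s<t$,*

$$W(s,t)\le C\,\Omega(s,t).$$

The main result shows that only the constant can be improved.

**Theorem 3.3** *For every profile $\rho$, every $d\ge1$ and every $t>0$, there are a compound Poisson process $Z\in\mathcal S_d(\rho)$ with finitely supported Lévy measure and a bounded nonnegative 1-Lipschitz function $f$ such that*

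$$\mathrm E_sf-\mathrm E_tf\ge c\,\Omega(s,t)\qquad\text{for all }s\in[0,t].$$

**Remark.** The additional assumptions of Zhang and Tao do not remove this obstruction. Write $V(r)=\int_{\|y\|\le r}\|y\|^2\nu(dy)$ and $M(r)=\int_{\|y\|\ge r}\|y\|\nu(dy)$. Their (A2) requires $M(r)\le KV(r)/r$, and it implies their (A3). Their (A4) and (A5) hold for any class consisting of one Lipschitz function.

Let $d\ge2$ and $\rho=\rho_{\nu'}$, where $\nu'$ satisfies (A2). Use Theorem 3.3 in the first $d-1$ coordinates, which changes $\Omega$ by a bounded factor. In the last coordinate, put an independent symmetric process whose jump lengths have the same intensity as those of $\nu'$. The combined measure $\nu$ satisfies $\xi_{\nu'}\le\xi_\nu\le2\xi_{\nu'}$, and hence

$$M(r)/r\le2\xi_{\nu'}(r)\le2(1+K)V(r)/r^2.$$

After division by $2$, this process satisfies their assumptions and $\rho/2\le\rho_\nu\le\rho$, and it still obeys the lower bound.

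Symmetry cannot be dropped from Theorem 3.2.

**Proposition 3.4** *For every profile $\rho$ and all $0\le s<t$, some process on $\mathbb R$ satisfying (B1) and (B2) has $W(s,t)\ge\rho(t-s)/2$.*

By Lemma 2.2, this matches (3) up to a constant.

### 3.2 Convergence Analysis

Let $\Phi_L$ be the risk error when the empirical risk is averaged over $L$ independent paths, each observed at $t_1,\dots,t_N$. Thus $\Phi_1=\Phi$.

**Corollary 3.5** *Let $t_1,\dots,t_N\in[0,t]$ and $\overline\Omega=N^{-1}\sum_n\Omega(t_n,t)$.*

*(i) For every $Z\in\mathcal S_d(\rho)$ and every class of $\beta$-Lipschitz losses, almost surely*

$$\lim_{L\to\infty}\Phi_L=\Psi\le C\beta\,\overline\Omega.$$

*(ii) There are $Z\in\mathcal S_d(\rho)$ and a class consisting of one $\beta$-Lipschitz loss, neither depending on the sampling times, such that*

$$\mathrm E\Phi_L\ge\Psi\ge c\beta\,\overline\Omega\qquad\text{for all }L\ge1.$$

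We can now read off how fast the drift vanishes as the sampling times approach the target. Put $\omega_d(\delta)=\sup_{Z\in\mathcal S_d(\rho)}W(1-\delta,1)$ for $0<\delta\le1$.

**Corollary 3.6** *(i) The ratio $\omega_d(\delta)/\delta$ is bounded uniformly in $d$ and $\delta$ if and only if*

$$\int_0^1\rho(u)\,u^{-7/4}\,du<\infty.$$

*(ii) If $\rho(u)=u^{1/\alpha}$ with $1\le\alpha\le2$, then, up to constants depending only on $\alpha$,*

$$\omega_d(\delta)\asymp\begin{cases}\delta,&\alpha<4/3,\\ \delta\log(e\Lambda),&\alpha=4/3,\\ \delta\,\Lambda^{3/4-1/\alpha},&\alpha>4/3.\end{cases}$$

*For $\alpha=2$, this is $\min\{\sqrt\delta,\,(d\log(ed))^{1/4}\delta\}$.*

In case (ii), the bound (3) gives $\delta^{1/\alpha}$. The best dimension-free rate is instead $\delta^{\min\{1,\,2/\alpha-1/2\}}$, with an extra logarithm at $\alpha=4/3$. For $\alpha=2$, (3) is optimal down to the lag $(d\log(ed))^{-1/2}$, and the worst-case drift is linear below that lag.

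Brownian motion and strictly stable processes with finite mean satisfy $W(1-\delta,1)\le\delta\,\mathrm E\|Z_1\|$ by scaling. They therefore show none of these effects.

## 4 Proofs of Lemmas and Theorems

Replacing $Z_u$ by $Z_{tu}$ and $\rho(u)$ by $\rho(tu)$, we may take $t=1$ and $s=1-\delta$ in Theorems 3.2 and 3.3.

### 4.1 Proof of Lemma 3.1

We need Dudley's entropy bound in the following form (van der Vaart and Wellner, 1996, Section 2.2).

**Lemma 4.1** *Let $\varepsilon$ be uniform on $\{-1,1\}^m$. Let $\Theta\subset\mathbb R^m$ lie in the ball of radius $b$ about the origin, and let $\mathcal N(\Theta,\eta)$ be its Euclidean covering number at radius $\eta$. Then*

$$\Big\|\sup_{\theta\in\Theta}|\langle\varepsilon,\theta\rangle|\Big\|_{L^2}\le C\Big(b+\int_0^{2b}\sqrt{\log\mathcal N(\Theta,\eta)}\,d\eta\Big).$$

The next lemma uses symmetry to express a change of time as a Rademacher average.

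**Lemma 4.2** *Under the assumptions of Lemma 3.1, let $g$ be 2-Lipschitz with $|g|\le b$, where $b>0$. Then*

$$|\mathrm E_{1-\delta}g-\mathrm E_1g|\le C\delta b\sqrt{d\log(e+\sigma/b)}.$$

**Proof of Lemma 4.2.** Let $m$ be the largest odd integer not exceeding $\max\{1,1/(3\delta^2)\}$. Then $m^{-1/2}\le3\delta$. For $\varepsilon$ uniform on $\{-1,1\}^m$, put

$$\gamma=\mathrm E\Big[\varepsilon_1\operatorname{sgn}\sum_i\varepsilon_i\Big]=\frac1m\mathrm E\Big|\sum_i\varepsilon_i\Big|.$$

The sum has second moment $m$ and fourth moment at most $3m^2$, so Hölder's inequality gives $\gamma\ge(3m)^{-1/2}$. Also $\gamma=1$ if $m=1$. In both cases $\gamma\ge\delta$, so $T=\delta/(2\gamma)\le1/2$.

Take vectors $\zeta_w$, $w\in\{-1,1\}^m$, with law $P_{2T/2^m}$, and a vector $\zeta_*$ with law $P_{1-\delta/2-T}$. These are independent of one another and of $\varepsilon$. Define

$$Y_i=\zeta_*+\sum_{w:\,w_i=1}\zeta_w,\qquad X=\sum_{w:\,\langle w,\varepsilon\rangle>0}\zeta_w.$$

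Fix $\varepsilon$. The coefficient of $\zeta_w$ in $Y_i-X$ is $\pm1$ when $w_i\ne\operatorname{sgn}\langle w,\varepsilon\rangle$, and is zero otherwise. The first case occurs for a fraction $(1-\varepsilon_i\gamma)/2$ of all $w$. By symmetry, the conditional law of $Y_i-X$ is $P_u$ with

$$u=1-\delta/2-T+T(1-\varepsilon_i\gamma)=1-\delta/2-\varepsilon_i\delta/2.$$

Consequently, with $R(x)=m^{-1/2}\sum_i\varepsilon_ig(Y_i-x)$,

$$\mathrm E_{1-\delta}g-\mathrm E_1g=2m^{-1/2}\,\mathrm ER(X).\tag{7}$$

The vectors $Y_i$ are independent of $\varepsilon$. Given these vectors, the map $x\mapsto m^{-1/2}(g(Y_i-x))_{i\le m}$ is 2-Lipschitz and has norm at most $b$. The image of a ball of radius $r$ thus has covering numbers at most $(1+4r/\eta)^d$. By Lemma 4.1, $H_j=\sup_{\|x\|\le2^j\sigma}|R(x)|$ satisfies

$$\|H_j\|_{L^2}\le Cb\sqrt{(j+1)\,d\log(e+\sigma/b)}\qquad(j\ge0).$$

Since $X$ has law $P_T$, we have $\mathrm P(\|X\|>2^{j-1}\sigma)\le4^{1-j}$. The Cauchy–Schwarz inequality gives

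$$\mathrm E|R(X)|\le\mathrm EH_0+\sum_{j\ge1}\mathrm E\big[H_j\mathbf 1_{\{\|X\|>2^{j-1}\sigma\}}\big]\le Cb\sqrt{d\log(e+\sigma/b)}.$$

Substitution in (7) finishes the proof. □

**Proof of Lemma 3.1.** Let $f$ be 1-Lipschitz, and put $U(u)=\mathrm E_uf$ and $\tau=(d\log(ed))^{-1/2}$. By (3),

$$|U(u)-U(u')|\le\sigma\sqrt{|u-u'|}.\tag{8}$$

This proves (5) when $\delta\ge\tau$.

Suppose that $\delta<\tau$. Put $q=\lfloor\tau/\delta\rfloor\ge\tau/(2\delta)$ and $b=\sigma\sqrt\tau$. For $0\le j<q$, let

$$\Delta_j=U(1+j\delta)-U(1+(j-1)\delta),\qquad g_j(x)=\mathrm Ef(x+Z_{j\delta})-f(x).$$

By (8), $|\sum_{j<q}\Delta_j|\le b$. Each $g_j$ is 2-Lipschitz and bounded by $b$, and $\Delta_j-\Delta_0=\mathrm E_1g_j-\mathrm E_{1-\delta}g_j$. Since $\log(e+\sigma/b)\le C\log(ed)$, Lemma 4.2 gives $|\Delta_j-\Delta_0|\le C\delta b/\tau$. Averaging over $j$ yields

$$|\Delta_0|\le b/q+C\delta b/\tau\le C\sigma\delta\,\tau^{-1/2},$$

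which is (5).

For (6), let $S_n$ be a sum of $n$ independent vectors with law $\nu/\lambda$, and put $h_n=\mathrm Ef(S_n)$. The summands are centered, so $|h_n-h_{n'}|\le\sigma\sqrt{|n-n'|/\lambda}$. Let $A,A'$ be independent Poisson variables with mean $\lambda u$. Then $U(u)=\mathrm Eh_A$, and differentiating the Poisson weights gives

$$U'(u)=\frac1u\operatorname{Cov}(A,h_A)=\frac1{2u}\mathrm E\big[(A-A')(h_A-h_{A'})\big].$$

Hence

$$|U'(u)|\le\frac{\sigma\,\mathrm E|A-A'|^{3/2}}{2u\sqrt\lambda}\le\frac{\sigma(2\lambda u)^{3/4}}{2u\sqrt\lambda}\le\sigma(\lambda/u)^{1/4}.$$

Since $\int_{1-\delta}^1u^{-1/4}du\le4\delta/3$, (6) follows. □

### 4.2 Proof of Theorem 3.2

Let $J=\lfloor\log_2\Lambda\rfloor$ and $R_j=\rho_\nu(2^{-j})$. The identity $\xi_\nu(R_j)=2^j$ implies

$$\int_{\|y\|>R_0}\|y\|\,\nu(dy)\le R_0,\qquad \nu(\|y\|>R_j)\le2^j,\qquad\int_{\|y\|\le R_j}\|y\|^2\,\nu(dy)\le2^jR_j^2.$$

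Split $Z$ into independent symmetric processes according to jump length, and bound their contributions to $W(1-\delta,1)$.

- Jumps longer than $R_0$ contribute at most $\delta R_0$, by (3).
- For $0\le j<J$, jumps with length in $(R_{j+1},R_j]$ contribute at most $\frac43\delta\,2^{j/2}R_j\,2^{(j+1)/4}$, by (6).
- Jumps of length at most $R_J$ contribute at most $C\delta\,2^{J/2}R_J\Lambda^{1/4}$, by (5).

Since $\Lambda<2^{J+1}$ and $R_j\le\rho(2^{-j})$, the total is at most $C\,\Omega(1-\delta,1)$. □

### 4.3 Proof of Theorem 3.3

The construction has three ingredients. A walk on $\mathbb Z^k$ has a Lipschitz loss whose risk moves at speed $k^{3/4}$. A linear map places this example in dimension of order $k/\log k$. Finally, examples with different $k$ can be added with a bounded total Lipschitz constant, because their losses vary on different spatial scales.

By *the walk on $\mathbb Z^k$* we mean the process whose coordinates are independent simple symmetric random walks, each jumping at rate one. Let $p(u)$ be the probability that a given coordinate is nonzero at time $u$. Then

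$$1-p(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(1-\cos\theta)}d\theta=e^{-u}\sum_{n\ge0}\frac{(u/2)^{2n}}{(n!)^2}.$$

The integral and the series give, respectively,

$$p'(u)\ge e^{-2}\quad(0\le u\le1),\qquad p(1)\ge1-\frac4{3e}>\frac12.\tag{9}$$

**Lemma 4.3** *Let $X$ be the walk on $\mathbb Z^k$, let $r\ge\sqrt k$, and put*

$$\chi(x)=\min\{xk^{-1/4},\sqrt x,\sqrt r\}\qquad(x\ge0).$$

*There is $\phi:\mathbb Z^k\to[0,\sqrt r]$ such that, for all $x,x'\in\mathbb Z^k$ and $0<\delta\le1$,*

$$|\phi(x)-\phi(x')|\le\chi(\|x-x'\|^2),\qquad\mathrm E\phi(X_{1-\delta})-\mathrm E\phi(X_1)\ge c\,\chi(k\delta).$$

**Proof of Lemma 4.3.** The function $\chi$ is nondecreasing and concave, vanishes at zero, and is linear on $[0,\sqrt k]$.

Let $S(x)$ count the nonzero coordinates of $x$. The variable $B=S(X_1)$ is binomial with parameters $k$ and $p(1)$. By (9), $\mathrm P(B\ge k/2)\ge1/2$. By Chebyshev's inequality, $\mathrm P(|B-kp(1)|>\sqrt k)\le1/4$. Dividing $[kp(1)-\sqrt k,\,kp(1)+\sqrt k]$ into four equal parts, we find $\theta$ for which the event

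$$\mathcal A=\{B\ge k/2,\ \ 0\le\theta-B\le\sqrt k/2\}$$

has probability at least $1/16$.

Set $\phi(x)=\chi((\theta-S(x))_+)$. The first assertion follows from subadditivity of $\chi$ and the inequality $|S(x)-S(x')|\le\|x-x'\|^2$ for integer vectors.

Given $B$, let $D$ be binomial with parameters $B$ and $q=1-p(1-\delta)/p(1)$. By (9), $q\ge e^{-2}\delta$. The variable $B-D$ has the law of $S(X_{1-\delta})$, so

$$\mathrm E\phi(X_{1-\delta})-\mathrm E\phi(X_1)=\mathrm E\big[\chi((\theta-B+D)_+)-\chi((\theta-B)_+)\big].$$

The integrand is nonnegative. On $\mathcal A$, concavity shows that it is at least

$$\chi(\sqrt k/2+D)-\chi(\sqrt k/2)\ge\tfrac12\chi(D).$$

For $D\le\sqrt k/2$, this inequality follows from linearity. For larger $D$, it follows from $\chi(\sqrt k/2+D)\ge\chi(\sqrt k)=2\chi(\sqrt k/2)$.

Fix a value of $B$ allowed by $\mathcal A$. Put $\mu=Bq\ge k\delta/15$, and let $D'$ be binomial with parameters $B-1$ and $q$. Since $\chi(x)/x$ is nonincreasing and $\mathrm P(D'\le2\mu)\ge1/2$,

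$$\mathrm E[\chi(D)\mid B]=\mu\,\mathrm E\frac{\chi(1+D')}{1+D'}\ge\frac{\mu\,\chi(1+2\mu)}{2(1+2\mu)}\ge\frac{\chi(\mu)}6.$$

For $\mu\le1$, the last step uses $\chi(\mu)=\mu\chi(1)$. Finally, $\chi(\mu)\ge\chi(k\delta)/15$ by concavity. □

The next lemma is the source of the logarithm. Only short lattice vectors need to keep their length, and this leaves room for a lattice whose rank is of order $n\log n$.

**Lemma 4.4** *For all sufficiently large $n$, with $\kappa=\lfloor n\log n/100\rfloor$, there is an $n\times\kappa$ matrix $G$ whose columns have norm at most $2$ and which satisfies*

$$\|Gz\|\ge\tfrac12\min\{\|z\|,n^{2/5}\}\qquad\text{for all }z\in\mathbb Z^\kappa\text{ with }\|z\|_1\le8\kappa.$$

**Proof of Lemma 4.4.** Give $G$ independent $N(0,1/n)$ entries. For $z\ne0$ and $0<\eta\le1$, the Chernoff bounds for a chi-square variable give

$$\mathrm P(\|Gz\|\le\eta\|z\|)\le(\sqrt e\,\eta)^n,\qquad\mathrm P(\|Gz\|>2\|z\|)\le(4e^{-3})^{n/2}.$$

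By the second bound, the condition on the columns fails with probability $o(1)$.

An integer vector with $\|z\|^2\le n^{9/10}$ has $\|z\|_1\le n^{9/10}$. There are at most $(2\kappa+1)^{n^{9/10}}=e^{o(n)}$ such vectors, and each violates the assertion with probability at most $(\sqrt e/2)^n$.

For every other vector, a violation implies $\|Gz\|\le\frac12n^{-1/20}\|z\|$, which has probability at most $n^{-n/20}$. The number of integer vectors with $\|z\|_1\le8\kappa$ is at most

$$2^\kappa\binom{9\kappa}{\kappa}\le(18e)^\kappa\le e^{4\kappa}\le n^{n/25}.$$

The total failure probability therefore tends to zero. □

**Proof of Theorem 3.3.** Let $d_0$ be an absolute constant, large enough for the estimates below.

If $d<d_0$, take the walk on $\mathbb Z$, multiplied by $\rho(1)$ and placed on the first axis, and let $f(z)=(\rho(1)-\|z\|)_+$. By (2), the process belongs to $\mathcal S_d(\rho)$. By (9),

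$$\mathrm E_{1-\delta}f-\mathrm E_1f\ge e^{-2}\rho(1)\delta\ge c\,\Omega(1-\delta,1).$$

From now on, let $d\ge d_0$.

*Step 1: selecting the scales.* Let $J$ be the largest integer with $2^J\le d\log d/1000$. For $j\ge0$, put

$$k_j=2^j,\qquad a_j=\rho(2^{-j}),\qquad \ell_j=k_ja_j,\qquad v_j=k_j^{1/2}a_j,\qquad w_j=k_j^{3/4}a_j.$$

Because $\rho$ is a profile,

$$\ell_j\le\ell_{j+1}\le\sqrt2\,\ell_j,\qquad v_{j+1}\le v_j\le\sqrt2\,v_{j+1}.\tag{10}$$

Select the index $0$. After selecting $i$, select the smallest $j\in(i,J]$ for which both $\ell_j\ge2\ell_i$ and $v_j\le v_i/2$, and stop if there is none. Let $I$ consist of the selected indices together with $\lfloor J/2\rfloor$ and $J$. Write $i^-$ for the predecessor of $i$ in $I$, with $0^-=0$. Then, for every $i\in I$,

$$\ell_i\le3\ell_{i^-}\qquad\text{or}\qquad v_{i^-}\le3v_i.\tag{11}$$

Indeed, for two consecutive selected indices, the index just before the later one fails the test, and (10) applies. If $J$ was not selected, it fails the test itself. Inserting a further index preserves (11), by monotonicity.

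For $u>0$, we have $\ell_iu\le\rho(u)$ if $k_iu\le1$, and $v_i^2u\le\rho(u)^2$ if $k_iu>1$. Summing geometric series over the selected indices, and allowing for the two added indices, gives

$$\sum_{i\in I:\,k_iu\le1}\ell_iu\le4\rho(u),\qquad\sum_{i\in I:\,k_iu>1}v_i^2u\le4\rho(u)^2.\tag{12}$$

*Step 2: the process.* For $i\in I$, define

$$d_i=\Big\lfloor\frac d{2(J-i+1)^2}\Big\rfloor,\qquad\kappa_i=\Big\lfloor\frac{d_i\log d_i}{100}\Big\rfloor,\qquad r_i=\frac{k_i}{\sqrt{k_{i^-}}}\ge\sqrt{k_i}.$$

Then $\sum_id_i\le d$. For $d_0$ large, we have $d_i\ge d^{19/20}$ and

$$\kappa_i\ge\frac{d\log d}{400(J-i+1)^2}\ge\max\{k_i,\sqrt d\},\qquad r_i\le2\cdot2^{3J/4}\le d_i^{4/5}.\tag{13}$$

The bound by $k_i$ uses $(q+1)^2\le\frac94\,2^q$ for integers $q\ge0$. The bound on $r_i$ holds because either $i\le\lfloor J/2\rfloor$ or $i^-\ge\lfloor J/2\rfloor$.

Let $G_i$ consist of the first $k_i$ columns of the matrix in Lemma 4.4 with $n=d_i$. Let $X=(X^i)_{i\in I}$ consist of independent walks on the lattices $\mathbb Z^{k_i}$. Using mutually orthogonal subspaces of $\mathbb R^d$ of dimensions $d_i$, set

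$$\Pi(x)=(a_iG_ix^i)_{i\in I},\qquad Z_u=\Pi(X_u)/16.$$

This is a symmetric compound Poisson process with finitely supported Lévy measure. Its $i$th block jumps at rate $k_i$, with jump length at most $a_i/8$. By (12),

$$u\,\xi_\nu(\rho(u))\le\sum_{i\in I:\,k_iu\le1}\frac{\ell_iu}{8\rho(u)}+\sum_{i\in I:\,k_iu>1}\frac{v_i^2u}{64\rho(u)^2}<1.$$

Thus $Z\in\mathcal S_d(\rho)$.

*Step 3: the loss.* Let $\chi_i$ and $\phi_i$ be given by Lemma 4.3 with parameters $k_i$ and $r_i$. Put

$$F(x)=\sum_{i\in I}a_i\phi_i(x^i),\qquad Q=\{x:\ \|x^i\|_1\le4\kappa_i\text{ for all }i\in I\}.$$

The numbers $b_j=v_jk_j^{-1/4}$ satisfy

$$b_0=\rho(1),\qquad b_{j+1}\le2^{-1/4}b_j,\qquad a_i\sqrt{r_i}=v_ik_{i^-}^{-1/4}\le b_{i^-}.\tag{14}$$

In particular, $0\le F\le C\rho(1)$.

Let $x,x'\in Q$ and $R=\|\Pi(x)-\Pi(x')\|$. Lemma 4.4 gives

$$\min\{\|x^i-x'^i\|^2,\,d_i^{4/5}\}\le4R^2/a_i^2.$$

So $\Pi$ is injective on $Q$. By (13), $\chi_i$ is constant on $[d_i^{4/5},\infty)$. Hence

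$$a_i|\phi_i(x^i)-\phi_i(x'^i)|\le a_i\chi_i(4R^2/a_i^2)\le4\min\{R^2/b_i,\ R,\ b_{i^-}\}.$$

We sum this over $i\in I$. For indices with $b_i\ge R$, use the first entry of the minimum. For the first index with $b_i<R$, use the second. For all later indices, use the third. By (14), the first and third groups are bounded by geometric series with largest term at most $R$. Therefore

$$|F(x)-F(x')|\le CR.$$

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extending and truncating, we obtain a $C_1$-Lipschitz function $\tilde f:\mathbb R^d\to[0,C\rho(1)]$ with $\tilde f\circ\Pi=F$ on $Q$, where $C_1$ is absolute. Our loss is $f(z)=\tilde f(16z)/(16C_1)$.

*Step 4: the drift of $F$.* Lemma 4.3 gives

$$\mathrm EF(X_{1-\delta})-\mathrm EF(X_1)\ge c\sum_{i\in I}\Gamma_i,\qquad\Gamma_i=v_i\min\{k_i^{1/4}\delta,\ \sqrt\delta,\ k_{i^-}^{-1/4}\}.$$

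Call an index $j$ *active* if $k_j\le\delta^{-2}$. For active $i\in I$, we have $\Gamma_i=\delta w_i$. This applies in particular to $i=0$.

Suppose that the interval $(i^-,i]$ contains an active index. Then $i^-$ is active, so $\sqrt\delta\le k_{i^-}^{-1/4}$. In the next two displays, sums run over the active $j\in(i^-,i]$. If the first alternative in (11) holds, then

$$\delta\sum_jw_j\le3\delta\,\ell_{i^-}\sum_jk_j^{-1/4}\le C\delta w_{i^-}=C\Gamma_{i^-}.$$

If the second holds, then

$$\delta\sum_jw_j\le3\delta\,v_i\sum_jk_j^{1/4}\le C\delta v_i\min\{k_i,\delta^{-2}\}^{1/4}=C\Gamma_i.$$

Each $\Gamma_i$ is used a bounded number of times, so the terms of (4) with $j\le J$ sum to at most $C\sum_i\Gamma_i$. There are at most twelve terms with $j>J$. If any occurs, then $J$ is active, and $w_{j+1}\le2^{1/4}w_j$ bounds their total by $C\delta w_J=C\Gamma_J$. We conclude that

$$\mathrm EF(X_{1-\delta})-\mathrm EF(X_1)\ge c\,\Omega(1-\delta,1).\tag{15}$$

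*Step 5: the extension error.* The function $H=\tilde f\circ\Pi-F$ vanishes on $Q$ and satisfies $|H|\le C\rho(1)$. Let $\mathcal L$ be the generator of $X$, whose total jump rate is at most $2^{J+1}$. Then $|\mathcal LH|\le C2^J\rho(1)$, and $\mathcal LH(x)=0$ unless $\|x^i\|_1\ge4\kappa_i$ for some $i$.

For $u\le1$, the number of jumps of $X^i$ up to time $u$ is Poisson with mean at most $\kappa_i$. Exponential Markov's inequality and (13) give

$$\mathrm P(\|X^i_u\|_1\ge4\kappa_i)\le e^{(e-1)\kappa_i-4\kappa_i}\le e^{-2\sqrt d}.$$

It follows that

$$|\mathrm EH(X_1)-\mathrm EH(X_{1-\delta})|=\Big|\int_{1-\delta}^1\mathrm E\,\mathcal LH(X_u)\,du\Big|\le C\delta\rho(1)\,2^J(J+1)\,e^{-2\sqrt d}.$$

We have $\Omega(1-\delta,1)\ge\delta\rho(1)$ and $2^J\le d\log d$. For $d_0$ large, this error is therefore at most half the right side of (15), uniformly in $\rho$ and $\delta$. Since $f(Z_u)=(F+H)(X_u)/(16C_1)$, the theorem follows. □

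### 4.4 Proofs of Proposition 3.4 and the Corollaries

**Proof of Proposition 3.4.** Let $A_u$ be a Poisson process with rate $\lambda=1/(2(t-s))$. Put $a=\rho(1/\lambda)$ and $Z_u=a(A_u-\lambda u)$. Assumption (B2) follows from (2). The law $P_t$ is carried by $a(\mathbb Z-\lambda t)$, while $P_s$ is carried by the translate of this set by $a/2$. Testing with the distance to the first set gives $W(s,t)\ge a/2\ge\rho(t-s)/2$. □

**Proof of Corollary 3.5.** Theorem 3.2 gives $\Psi\le\beta N^{-1}\sum_nW(t_n,t)\le C\beta\overline\Omega$. The difference $|\Phi_L-\Psi|$ is at most $\beta$ times the average, over $n$, of the 1-Wasserstein distance between $P_{t_n}$ and its empirical measure on $L$ independent samples. Each of these distances tends to zero almost surely, because $P_{t_n}$ has finite mean. This proves (i).

For (ii), take $\mathcal F=\{\beta f\}$ with $Z$ and $f$ from Theorem 3.3. All the differences $\mathrm E_{t_n}f-\mathrm E_tf$ are nonnegative, so $\Psi\ge c\beta\overline\Omega$. Jensen's inequality gives $\mathrm E\Phi_L\ge\Psi$. □

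**Proof of Corollary 3.6.** Theorems 3.2 and 3.3 give $\omega_d(\delta)\asymp\Omega(1-\delta,1)$. The supremum of $\Omega(1-\delta,1)/\delta$ over $d$ and $\delta$ is $\sum_{j\ge0}2^{3j/4}\rho(2^{-j})$. This is comparable to the integral in (i), because $\rho(u)\le\rho(2u)\le2\rho(u)$. Part (ii) follows by summing the geometric series $\sum_{2^j\le\Lambda}2^{j(3/4-1/\alpha)}$. □

## 5 Conclusion

We have determined, up to absolute constants, the worst-case time-lag term for Euclidean Lipschitz losses and centered Lévy processes without Gaussian components, given the dimension and a bound on the fluctuation scale. Without symmetry, the path coupling of Zhang and Tao is optimal at each lag. With symmetry, the optimal term is (4), and a single process and loss attain it for all sampling times up to the target time. The examples show that both the threshold $4/3$ and the logarithm in $(d\log d)^{1/4}$ are unavoidable.

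These are worst-case results over $\mathcal S_d(\rho)$. A two-sided formula for an individual process would have to use more of the Lévy measure than its fluctuation scale, and we leave that question open.
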